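# THE SIMULATION COST OF PARETO EFFICIENCY IN ROBUST RANKING AND SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies robust Ranking and Selection with $r$ designs and $s$ input scenarios when the selected designs must be Pareto efficient: no other design may be as good in every scenario and better by $\varepsilon$ in one. Ties are allowed and no gap is assumed. For means in $[0,B]$, independent $\sigma$-sub-Gaussian noise, $\varepsilon\le\min\{\sigma,B/6\}$ and error probability $\delta\le1/16$, we determine the worst-case simulation budget up to polylogarithmic factors. Finding efficient designs that cover all designs within $\varepsilon$ takes order $\sigma^2\varepsilon^{-2}r(s+\min\{r,sB/\varepsilon\})\ln(1/\delta)$ replications. So does finding one efficient design within $\varepsilon$ of minimax. For every other monotone, translation-equivariant criterion, the same formula holds with $sB/\varepsilon$ replaced by a combinatorial parameter of the criterion. When $B=\sigma=1$ and $r\ge s/\varepsilon$, the minimax decision-maker thus needs order $rs/\varepsilon^3$ replications with adaptive sampling and $rs^3/\varepsilon^4$ with an allocation fixed in advance.

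## 1 INTRODUCTION

Ranking and Selection (R&S) is the branch of simulation optimization that asks how to divide replications among finitely many designs so that a good one is chosen. When the input model is uncertain, design $i$ has a mean cost $h_{ik}$ for each of several scenarios $k$. The usual robust formulation is

$$\arg\min_{i}\ \max_{k}\ h_{ik}. \tag{1}$$

It has been treated by the indifference-zone approach (Fan, Hong, and Zhang 2020) and by optimal computing budget allocation (Gao et al. 2017). However, a solution of (1) can be dominated: another design may have the same worst case and be far better elsewhere (Iancu and Trichakis 2014). Moreover, (1) serves only one attitude to risk. For these reasons, Liu, Gao, and Lee (2017) regard each scenario as an objective and seek the Pareto robust set, that is, the non-dominated solutions of

$$\arg\min_{i}\ (h_{i1},\ldots,h_{is}). \tag{2}$$

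They bound the large deviation rate of false selection and allocate the budget to maximize the upper bound.

Two research streams address (2), and neither covers the case that motivates it. The first seeks the exact Pareto set (Lee et al. 2010; Liu, Gao, and Lee 2017; Crepon, Garivier, and Koolen 2024). Suppose that a solution $j$ of (1) is dominated. Every other design is at least as costly as $j$ in its own worst scenario, so an arbitrarily small improvement of $j$ makes $j$ non-dominated. The upper bound in Theorem 2 of Liu, Gao, and Lee (2017) is then zero for every allocation. Exact identification therefore degenerates on every instance where minimax can return a dominated design.

The second stream allows a tolerance $\varepsilon$ and obtains budgets of order $\varepsilon^{-2}$ (Auer et al. 2016; Ararat and Tekin 2023; Kone, Kaufmann, and Richert 2023). It accepts a design unless another is better by more than $\varepsilon$ in *all* objectives. Every design within $\varepsilon$ of minimax already passes this test, so the guarantee adds nothing to (1).

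This paper determines the cost of the missing guarantee: no other design is as good in all scenarios and better by $\varepsilon$ in *one*. Under the assumptions of section 2, and up to polylogarithmic factors, Theorem 1 gives the optimal worst-case budget for each risk criterion, and for a set of designs that serves all criteria at once. Theorem 2 gives the budget when the allocation is fixed in advance, and Theorem 3 gives it when each run reports all objectives. To our knowledge, these are the first such bounds without a gap assumption, even for two objectives.

Section 2 states the problem. Section 3 presents the main theorem and the allocation strategy. Section 4 describes the hard configurations and compares other sampling schemes, and section 5 concludes. The proofs are in the appendices.

## 2 PROBLEM STATEMENT

Let $S$ be a set of $r\ge2$ designs, evaluated under $s\ge2$ scenarios. Design $i$ has an unknown mean vector $h_i\in[0,B]^s$, and smaller values are preferred. A replication of $(i,k)$ returns $h_{ik}$ plus noise $\omega$ that is independent of the past and satisfies $E\exp(\theta\omega)\le\exp(\theta^2\sigma^2/2)$ for all $\theta$. The constants $B$ and $\sigma$ are known. Throughout,

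$$0<\varepsilon\le\min\{\sigma,B/6\},\qquad 0<\delta\le1/16,\qquad \beta=\lfloor B/\varepsilon\rfloor .$$

For $z,z'\in\mathbb R^s$, let $d(z,z')=\max_k(z_k-z'_k)$ be the largest amount by which $z$ is worse than $z'$. It satisfies $d(z,z'')\le d(z,z')+d(z',z'')$. Write $A(z)=s^{-1}\sum_kz_k$ and $A_i=A(h_i)$, and let $\mathbf 1$ be the all-ones vector.

**Definition 1** (Efficiency) A vector $z'$ *$\varepsilon$-dominates* $z$ if $d(z',z)\le0$ and $d(z,z')\ge\varepsilon$. Design $i$ is *$\varepsilon$-efficient* if no $h_l$ $\varepsilon$-dominates $h_i$. It is $\varepsilon$-efficient *with margin* $\eta\ge0$ if no $l$ has $d(h_l,h_i)\le\eta$ and $d(h_i,h_l)\ge\varepsilon$.

Notions of this type are familiar in deterministic vector optimization (White 1986). The margin is in the spirit of proper efficiency (Geoffrion 1968).

**Definition 2** ($\varepsilon$-Pareto Robust Set) A set $\hat S\subseteq S$ is an *$\varepsilon$-Pareto robust set* if its members are $\varepsilon$-efficient and, for every $j\in S$, some $i\in\hat S$ has $d(h_i,h_j)\le\varepsilon$.

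The exact Pareto robust set is one such set. The definition also tolerates the discretization of an infinite uncertainty set. If every scenario has a representative under which all means differ by at most $\varepsilon$, then an $\varepsilon$-Pareto robust set for the representatives is a $3\varepsilon$-Pareto robust set for all scenarios.

**Definition 3** (Criterion and Blind Length) A *criterion* is a function $\phi:\mathbb R^s\to\mathbb R$ with $\phi(z)-\phi(z')\le d(z,z')$ for all $z,z'$. Equivalently, $\phi$ is monotone and $\phi(z+c\mathbf 1)=\phi(z)+c$. Design $i$ is *$\varepsilon$-optimal* if $\phi(h_i)\le\min_j\phi(h_j)+\varepsilon$.

A *chain* of length $\ell$ is a sequence $z^0,\ldots,z^\ell$ in $[0,B]^s$ in which each term $\varepsilon$-dominates its predecessor. Its *drop* is $\phi(z^0)-\phi(z^\ell)$. The *blind length* $L_\phi$ is the greatest length of a chain with drop at most $\varepsilon$.

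Thus $L_\phi$ counts the successive improvements that $\phi$ can overlook. We always have $s\le L_\phi\le s\beta$. The first inequality follows by passing from $\varepsilon\mathbf 1$ to $0$ one coordinate at a time. The second holds because each coordinate can fall by $\varepsilon$ at most $\beta$ times.

We consider two problems, each with its own parameter $L$:

- **Problem $\mathrm Q_\phi$** ($L=L_\phi$): return one design that is both $\varepsilon$-efficient and $\varepsilon$-optimal for $\phi$.
- **Problem $\mathrm Q_*$** ($L=s\beta$): return an $\varepsilon$-Pareto robust set.

A solution of $\mathrm Q_*$ contains a solution of $\mathrm Q_\phi$ for every $\phi$. We write $\mathrm Q_{\max}$ for the worst-case criterion $\phi(z)=\max_kz_k$.

A procedure may sample adaptively and use randomization. It is *valid* if, on every instance, it stops almost surely and is correct with probability at least $1-\delta$. The *optimal budget* $N$ is the infimum, over valid procedures, of the worst-case expected number of replications. The letters $c$ and $C$ in the theorems, and the constants in $O(\cdot)$, are positive and absolute.

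The efficiency of a *given* design cannot be tested with a bounded budget. If $h_1=(\varepsilon,\varepsilon)$ and $h_2=(\varepsilon+\gamma,0)$, then design 1 is $\varepsilon$-efficient for every $\gamma>0$ but not for $\gamma=0$. A procedure must search for designs whose efficiency is cheap to establish.

## 3 NEAR-OPTIMAL ALLOCATION STRATEGY

### 3.1 Optimal Budget

Put $M=\min\{r,L\}$ and

$$K=4\lceil\log_2(24r)\rceil,\qquad T=\lceil\log_2(24M)\rceil,\qquad \eta=\frac{\varepsilon}{96K^2M}.$$

**Theorem 1** Under the assumptions of section 2, the optimal budget of Problem $\mathrm Q_*$, and of Problem $\mathrm Q_\phi$ for every criterion $\phi$, is bounded from below by

$$N\ge c\,\frac{\sigma^2r}{\varepsilon^2}\,(s+M)\ln\frac1\delta, \tag{3}$$

and from above by

$$N\le C\,\frac{\sigma^2r}{\varepsilon^2}\,\bigl(sK^2\ln^2(4s)+MK^9\bigr)\ln\frac{rs}{\delta}. \tag{4}$$

The procedure of sections 3.2 and 3.3 never exceeds the bound in (4) and uses at most $T+1$ sampling rounds. With probability at least $1-\delta$, it is correct and every design it returns has margin $\eta$.

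Table 1 lists several cases. The blind lengths are computed in Appendix D, and the last row is Theorem 2. Estimating the whole table of means to accuracy $\varepsilon$ costs about $rs/\varepsilon^2$. A risk-neutral decision-maker obtains efficiency within this order. When designs are numerous, risk-averse and risk-seeking decision-makers pay a further factor $1/\varepsilon$, and the same order of budget then serves every attitude to risk.

Table 1: Optimal budgets up to polylogarithmic factors ($B=\sigma=1$, $r\ge s/\varepsilon$).

| Goal | $L$ | Budget |
|---|---|---|
| Average case | $s$ | $rs/\varepsilon^2$ |
| Average of the worst $j$ scenarios | $(s-j)\beta+j$ | $rs/\varepsilon^2+r(s-j)/\varepsilon^3$ |
| Worst case, or best case | $(s-1)\beta+1$ | $rs/\varepsilon^3$ |
| $\varepsilon$-Pareto robust set | $s\beta$ | $rs/\varepsilon^3$ |
| $\varepsilon$-Pareto robust set, static allocation | $s\beta$ | $rs^3/\varepsilon^4$ |

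### 3.2 Pilot Stage

The procedure uses the parameters

$$\kappa=\frac{\varepsilon}{4K},\quad \tau=\frac{\kappa}{4\ln(4s)},\quad \rho_t=\frac{\varepsilon}{K^2}\Bigl(\frac12-\frac1K\Bigr)^t,\quad u_t=\frac{\rho_t}{K},\quad R=\frac{2\varepsilon L}{s},$$

and $\Lambda=2\sigma^2\ln\bigl(2(rs+r^2K^3)/\delta\bigr)$. Note that

$$K\ge24,\quad T\le K/4,\quad \tau\le\kappa/8,\quad \rho_0\le\kappa/6,\quad \rho_{t+1}=\rho_t/2-u_t,\quad R\ge2\varepsilon .$$

To *measure* $h_{ik}$ to accuracy $u$ is to average $\lceil\Lambda/u^2\rceil$ fresh replications of $(i,k)$. To measure $A_i$ to accuracy $u$ is to take $\lceil\Lambda/(su^2)\rceil$ fresh replications of design $i$ in every scenario and average them all.

The pilot stage measures every $h_{ik}$ to accuracy $\tau$. Call the result $x_{ik}$, and let

$$\Gamma(i)=\{l\in S: d(x_l,x_i)\le\kappa\}.$$

Say that $l$ *threatens* $i$ if $l\in\Gamma(i)$ and $d(x_i,x_l)>\varepsilon/2$. The next three lemmas hold for arbitrary pilot values.

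Threats can form cycles, so an unthreatened design need not exist. The cycles are long, however, and a theorem of Chvátal and Szemerédi (1983) then yields a design with few threats.

**Lemma 1** Let $I\subseteq S$ be nonempty, let $\hat A_l$, $l\in I$, be real numbers, and let $\rho>0$. There is $b\in I$ with $\hat A_b\le\min_{l\in I}\hat A_l+(K-1)\rho$ such that

$$D=\{l\in I: l\text{ threatens }b,\ \hat A_l\le\hat A_b+\rho\}$$

has at most $2|I|/K$ elements.

The second lemma ensures that a precise comparison involves only a few scenarios. It uses the exponential shifts of Miller et al. (2015).

**Lemma 2** There is $\xi\in[0,\kappa/4]^s$ such that, for all $a,l\in S$, the set

$$J(a,l)=\{k: x_{lk}+\xi_k-x_{ak}\ge d(x_l+\xi,x_a)-2\tau\}$$

has at most $3K$ elements.

The third lemma provides starting designs that cover $S$ and have few neighbors in total.

**Lemma 3** There is $S_0\subseteq S$ with $\sum_{a\in S_0}|\Gamma(a)|\le8r\ln(4r)$ such that every $j\in S$ has some $a\in S_0$ with $d(x_a,x_j)\le(1+\log_2r)\kappa$.

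The design $b$ can be found by inspection. The proofs construct $\xi$ and $S_0$ by random trials that succeed with probability at least $1/2$ and need no simulation. Fix $\xi$, and define the *fence* of design $a$ by

$$G_a(z)=d(z+\xi,x_a)-\kappa/2 .$$

If the pilot errors are at most $\tau$, the maximum over $k$ in $G_a(h_l)$ is attained in $J(a,l)$.

### 3.3 Repair Stage

The routine below replaces a design by an efficient neighbor. Its state consists of an incumbent $a_t$, a set $V_t$ containing the incumbent and its remaining rivals, and a criterion $F_t$. The incumbent satisfies $F_t\le0$, and all later incumbents stay in the region $F_t\le\rho_t$. The function $F_t$ is always the maximum of at most $t+1$ fences and possibly $A$, each shifted by a known constant.

**Repair$(a)$.** Set $(a_0,V_0,F_0)=(a,\Gamma(a),G_a)$ and $n=|\Gamma(a)|$. For $t=0,1,\ldots$, do the following.

1. If $t=T$ or $V_t=\{a_t\}$, return $a_t$.
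2. For each $l\in V_t$, measure $A_l$ to accuracy $u_t$, obtaining $\hat A_l$. For each fence $G_i$ in $F_t$, measure $h_{lk}$ to accuracy $u_t$ for all $k\in J(i,l)$. Substitute these estimates into $F_t(h_l)$, restricting each fence $G_i$ to $J(i,l)$, and call the result $\hat F_l$.
3. Let $I=\{a_t\}\cup\{l\in V_t:\hat F_l\le\rho_t/2\}$. Take $b$ and $D$ from Lemma 1 with $\rho=\rho_t$.
4. Form the two candidate states
$$\text{Stay: }(a_t,\ I,\ F_t),$$
$$\text{Move: }\Bigl(b,\ \{b\}\cup D\cup(V_t\setminus I),\ \max\{F_t-\rho_t/2-u_t,\ G_b,\ A-\hat A_b-u_t\}\Bigr).$$
5. Let $(a_{t+1},V_{t+1},F_{t+1})$ be a candidate $(a',V',F')$ that minimizes
$$\hat W=\frac{|V'|-1}{n}+\frac{\hat A_{a'}-\min_{l\in V'}\hat A_l}{R}.$$

Staying keeps the rivals in the inner half of the region. Moving discards nearly all of those and keeps the outer half. The two options thus split between them both the number of rivals and the remaining room for improvement, and one option roughly halves their weighted sum.

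Each round therefore halves the bound on the number of rivals and quadruples the cost per rival. The total cost grows like $2^T$, which is of order $M$. Measuring every rival to the final accuracy would instead cost order $M^2$ per rival.

The nested regions resemble the proof of Ekeland's (1974) variational principle, and the split resembles region growing in directed graphs (Seymour 1995). The use of an average to detect domination follows Iancu and Trichakis (2014).

**Lemma 4** Suppose that every measurement is within its stated accuracy, and that $A_a-A_l\le R$ for all $l\in\Gamma(a)$. Then Repair$(a)$ returns a member of $\Gamma(a)$ that is $\varepsilon$-efficient with margin $\eta$. It uses $O\bigl(|\Gamma(a)|(s+K^8M\Lambda/\varepsilon^2)\bigr)$ replications.

The complete procedure is as follows. For $\mathrm Q_\phi$, return Repair$(a)$, where $a$ minimizes $\phi(x_a)$. For $\mathrm Q_*$, run Repair$(a)$ in parallel for all $a\in S_0$ and return the set of results. In either case, stop with an arbitrary answer if the bound in (4) is about to be exceeded.

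## 4 HARD CONFIGURATIONS AND OTHER SAMPLING SCHEMES

### 4.1 Ladder Configuration

The term $M$ in (3) comes from the following configuration. Take a chain $y^0,\ldots,y^q$ in $[0,B-3\varepsilon]^s$ with drop at most $\varepsilon$, and put $\Delta=3\varepsilon/q$. Divide the designs as evenly as possible into groups $0,\ldots,q$. For a direction $v$, a design in group $t$ has one of two mean vectors:

$$\text{ordinary: } y^t+t\Delta v,\qquad\qquad \text{planted }(t\ge1)\text{: } y^t+(t-1)\Delta v. \tag{5}$$

A planted design $\varepsilon$-dominates every ordinary design of the preceding group.

For Theorem 1 we take $v=\mathbf 1$. When all designs are ordinary, the last group is not $\varepsilon$-optimal. A procedure must then choose from an earlier group and rule out a planted design in the next one. This means resolving differences of size $\Delta$ for about $r/q$ designs, at a cost of order $\sigma^2rq/\varepsilon^2$.

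For the worst-case criterion, the differences can be hidden in one scenario $k^*$. Suppose that $M=\min\{r,s\beta\}\ge16$ and let $q=\lfloor M/8\rfloor$. Start from $y^0=(B-3\varepsilon)\mathbf 1$, and at each step lower a coordinate other than $k^*$ by $\varepsilon$. This is possible because $(s-1)(\beta-3)\ge s\beta/4\ge q$. Let $v$ be the unit vector of scenario $k^*$. We call this the *narrow ladder*. The worst-case value of $y^t+j\Delta v$ is $B-3\varepsilon+j\Delta$ for $j\ge0$.

In the narrow ladder with only ordinary designs, no $\varepsilon$-optimal design has margin $\Delta$, and $\Delta\le48\varepsilon/M$. For $\mathrm Q_*$ and $\mathrm Q_{\max}$ with $M\ge16$, the margin in Theorem 1 is therefore also best possible up to logarithms.

### 4.2 Static Allocation and Joint Observation

Call a procedure *static* if the number of replications of each pair $(i,k)$ is deterministic and does not depend on the instance. Its selection rule is unrestricted. Equal allocation followed by any scalarization is an example.

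**Theorem 2** Under the assumptions of section 2, let $M=\min\{r,s\beta\}$. For $\mathrm Q_*$ and $\mathrm Q_{\max}$, the least budget of a valid static procedure satisfies

$$c\,\frac{\sigma^2rsM^2}{\varepsilon^2\ln(4M)}\le N_{\rm static}\le C\,\frac{\sigma^2rsM^2}{\varepsilon^2}\ln\frac{rs}\delta .$$

Adaptive sampling thus saves a factor $M\min\{s,M\}$, up to logarithms.

In classical multi-objective R&S, one *joint run* of a design reports all $s$ coordinates. We allow arbitrary dependence within a run, with $\sigma$-sub-Gaussian marginals, and assume that different runs are independent.

**Theorem 3** Under the remaining assumptions of section 2, let $M=\min\{r,s\beta\}$. For $\mathrm Q_*$ and $\mathrm Q_{\max}$, the optimal number of joint runs satisfies

$$c\,\frac{\sigma^2rM}{\varepsilon^2}\ln\frac1\delta\le N_{\rm joint}\le C\,\frac{\sigma^2r}{\varepsilon^2}\bigl(K^2\ln^2(4s)+MK^9\bigr)\ln\frac{rs}\delta .$$

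When $r\ge s$, Theorems 1 and 3 agree up to logarithms. In the worst case, one well-chosen scenario per run is then about as useful as all $s$ together.

## 5 CONCLUSIONS

Robust selections can be guaranteed to be $\varepsilon$-efficient without any assumption that separates the means. The cost of this guarantee is governed by the blind length of the decision-maker's criterion. An adaptive procedure with logarithmically many rounds attains that cost up to polylogarithmic factors. For the worst-case criterion and for the whole Pareto robust set, static allocations are polynomially worse.

The results concern worst-case budgets. The logarithmic factors and constants in (4) are large, and no claim is made about performance at small budgets. Removing these factors and obtaining instance-dependent bounds remain open. Unknown variances and common random numbers across designs are further directions.

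## A PROOF OF THE UPPER BOUND IN THEOREM 1

**Proof of Lemma 1.** We use the following theorem of Chvátal and Szemerédi (1983), which also follows from Theorem 1.3 of Aharoni et al. (2021): a directed graph with $m$ vertices and minimum out-degree $p\ge1$ has a directed cycle of length at most $2m/(p+1)$.

Draw an arc from $i$ to $l$ when $l$ threatens $i$. There are no loops. Along a cycle $i_0,i_1,\ldots,i_\ell=i_0$,

$$\varepsilon/2<d(x_{i_\ell},x_{i_1})\le\sum_{j=1}^{\ell-1}d(x_{i_{j+1}},x_{i_j})\le(\ell-1)\kappa,$$

so $\ell>2K$. Hence every nonempty $U\subseteq S$ contains a design with at most $|U|/K$ threats in $U$.

Let $I_j=\{l\in I:\hat A_l\le\min_I\hat A+j\rho\}$. Some $j\in\{0,\ldots,K-1\}$ has $|I_{j+1}\setminus I_j|\le|I|/K$. Choose $b\in I_j$ with at most $|I|/K$ threats in $I_j$. Since $D\subseteq I_{j+1}$, we obtain $|D|\le2|I|/K$. ∎

**Proof of Lemma 2.** Let the $\xi_k$ be independent exponential variables with mean $\tau$. Then $P(\max_k\xi_k>\kappa/4)\le s\exp(-\ln(4s))=1/4$.

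Fix $a$ and $l$, and assume $s>3K$, since otherwise $|J(a,l)|\le3K$ trivially. Put $Y_k=x_{lk}-x_{ak}+\xi_k$. Condition on the set of indices of the $3K$ largest $Y_k$ and on all the other values. Let $y$ be the largest of those other values. The top $3K$ variables are now independent, each conditioned only to exceed $y$. By the memoryless property, each is at most $y+2\tau$ with probability at most $1-e^{-2}$.

The event $|J(a,l)|>3K$ requires all of them to be at most $y+2\tau$. Since $K\ge5\ln(24r)$, its probability is at most

$$(1-e^{-2})^{3K}\le e^{-0.4K}\le(24r)^{-2}.$$

A union bound over the $r^2$ pairs completes the proof. ∎

**Proof of Lemma 3.** Call $i$ *settled* if $|\Gamma(l)|\le2|\Gamma(i)|$ for all $l\in\Gamma(i)$. From an unsettled $i$, we can step to some $l\in\Gamma(i)$ that more than doubles $|\Gamma|$. Since $1\le|\Gamma(i)|\le r$, every design reaches a settled one in at most $\log_2r$ steps.

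Put each $l$ in $S_0$ independently with probability $\min\{1,2\ln(4r)/|\Gamma(l)|\}$. If $i$ is settled, each member of $\Gamma(i)$ is included with probability at least $\min\{1,\ln(4r)/|\Gamma(i)|\}$. So $S_0$ misses $\Gamma(i)$ with probability at most $1/(4r)$. By Markov's inequality, $\sum_{a\in S_0}|\Gamma(a)|$ exceeds $8r\ln(4r)$ with probability at most $1/4$.

With probability at least $1/2$, none of these events occurs. Every design then reaches $S_0$ in at most $1+\log_2r$ steps, and the triangle inequality gives the claim. ∎

**Proof of Lemma 4.** Maxima and constant shifts of criteria are criteria, so each $F_t$ is a criterion. The accuracy assumption gives $|\hat A_l-A_l|\le u_t$ and $|\hat F_l-F_t(h_l)|\le u_t$ in round $t$.

Say that a set $Z\subseteq\mathbb R^s$ *excludes* design $l$ if either $h_l\notin Z$, or $d(z,h_l)<\varepsilon$ for all $z\in Z$. If $Z$ excludes $l$, so does every subset of $Z$.

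*Step 1: fences.* For every design $i$,

$$G_i(h_i)\le0,\quad\text{and}\quad\{z:G_i(z)\le\rho_0\}\text{ excludes every design that does not threaten }i. \tag{6}$$

Indeed, $G_i(h_i)\le\tau+\kappa/4-\kappa/2\le0$. Any $z$ with $G_i(z)\le\rho_0$ satisfies $d(z,x_i)\le\kappa/2+\rho_0\le2\kappa/3$. If $l\notin\Gamma(i)$, then $d(h_l,x_i)>\kappa-\tau>2\kappa/3$, so $h_l$ lies outside the set. If instead $d(x_i,x_l)\le\varepsilon/2$, then every $z$ in the set has $d(z,h_l)\le2\kappa/3+\varepsilon/2+\tau<\varepsilon$.

*Step 2: invariants.* Clearly $a_t\in V_t\subseteq\Gamma(a)$. Let $Z_t=\{z:F_t(z)\le\rho_t\}$. We show by induction that

$$F_t(h_{a_t})\le0,\quad\text{and}\quad Z_t\text{ excludes every }l\in S\setminus V_t. \tag{7}$$

For $t=0$ this follows from (6).

After Stay, the first claim is unchanged and $Z_{t+1}\subseteq Z_t$. A newly dropped design $l\in V_t\setminus I$ has $F_t(h_l)>\rho_t/2-u_t=\rho_{t+1}$, so $h_l\notin Z_{t+1}$.

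After Move, we have $F_t(h_b)\le\rho_t/2+u_t$ because $b\in I$. Also $G_b(h_b)\le0$ and $A_b\le\hat A_b+u_t$. Hence $F_{t+1}(h_b)\le0$. Every $z\in Z_{t+1}$ satisfies

$$F_t(z)\le\rho_t,\qquad G_b(z)\le\rho_0,\qquad A(z)\le\hat A_b+\rho_t/2 .$$

The first inequality gives $Z_{t+1}\subseteq Z_t$, so designs dropped earlier remain excluded. A newly dropped design $l$ lies in $I\setminus(D\cup\{b\})$. If it does not threaten $b$, it is excluded by the second inequality and (6). Otherwise $A_l>\hat A_b+\rho_t-u_t>\hat A_b+\rho_t/2$, and $h_l\notin Z_{t+1}$ by the third inequality. This proves (7).

*Step 3: progress.* Define

$$W_t=\frac{|V_t|-1}{n}+\frac{A_{a_t}-\min_{l\in V_t}A_l}{R}.$$

Both terms are nonnegative, and $W_0\le2$ by hypothesis.

The values of $|V'|-1$ for the two candidates add up to $|V_t|-1+|D|$. We have $D=\emptyset$ when $|I|=1$, and $|D|\le2|I|/K\le4(|I|-1)/K$ otherwise. So their sum is at most $(1+4/K)(|V_t|-1)$.

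By Lemma 1, the values of $\hat A_{a'}-\min_{V'}\hat A$ add up to at most

$$\bigl(\hat A_{a_t}-\min_I\hat A\bigr)+\bigl(\hat A_b-\min_{V_t}\hat A\bigr)\le A_{a_t}-\min_{l\in V_t}A_l+(K-1)\rho_t+2u_t .$$

The chosen candidate has at most half of the total $\hat W$, and $W_{t+1}$ exceeds its $\hat W$ by at most $2u_t/R$. Therefore

$$2W_{t+1}\le\Bigl(1+\frac4K\Bigr)W_t+\frac{(K-1)\rho_t+6u_t}{R}\le\Bigl(1+\frac4K\Bigr)W_t+\frac{2^{-t}}K .$$

With $w_t=2^tW_t$, this reads $w_{t+1}+1/4\le(1+4/K)(w_t+1/4)$. For $t\le T\le K/4$ we obtain $w_t\le9e/4-1/4<6$, that is,

$$W_t<6\cdot2^{-t}. \tag{8}$$

*Step 4: efficiency.* For $t\le T$, Bernoulli's inequality and $2^T\le48M$ give

$$\rho_t\ge\frac{\varepsilon}{K^2}\,2^{-t}\Bigl(1-\frac{2t}K\Bigr)\ge\frac{\varepsilon\,2^{-t}}{2K^2}\ge\eta. \tag{9}$$

Let $a_t$ be the returned design. Suppose that some $l$ has $d(h_l,h_{a_t})\le\eta$ and $d(h_{a_t},h_l)\ge\varepsilon$. Then $F_t(h_l)\le F_t(h_{a_t})+\eta\le\rho_t$, so both $h_l$ and $h_{a_t}$ lie in $Z_t$. Thus $Z_t$ does not exclude $l$, and (7) gives $l\in V_t\setminus\{a_t\}$. The routine therefore stopped at $t=T$, where (8) gives $W_T<1/(4M)$.

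If $M=r$, then $|V_T|-1\le nW_T<1$, a contradiction. If $M=L$, then $A_{a_T}-A_l\le RW_T<\varepsilon/(2s)$. But $l$ is better by at least $\varepsilon$ in one scenario and worse by at most $\eta$ in the others. Since $L\ge s$, we have $\eta\le\varepsilon/(2s)$. So $A_{a_T}-A_l\ge\varepsilon/s-\eta\ge\varepsilon/(2s)$, again a contradiction.

*Step 5: cost.* Round $t<T$ samples only when $|V_t|\ge2$, and then $|V_t|\le2nW_t\le12n2^{-t}$. Each member of $V_t$ needs at most $3K(t+1)+1\le K^2$ measurements. Since $u_t\le\varepsilon\le\sigma$, we have $\Lambda/u_t^2\ge1$, so these measurements use at most $s+2K^2\Lambda/u_t^2$ replications. By (9), $u_t^{-2}\le4K^64^t/\varepsilon^2$. The total is at most

$$\sum_{t<T}12n2^{-t}\Bigl(s+\frac{8K^84^t\Lambda}{\varepsilon^2}\Bigr)=O\Bigl(n\Bigl(s+\frac{K^8M\Lambda}{\varepsilon^2}\Bigr)\Bigr).\qquad∎$$

**Proof of (4) and of the claims about the procedure.** Consider first the procedure without the budget cutoff. It has at most $T+1$ sampling rounds and always makes at most $rs+r^2TK^2\le rs+r^2K^3$ measurements. Given the past, each one misses its accuracy with probability at most $2\exp(-\Lambda/(2\sigma^2))=\delta/(rs+r^2K^3)$. So all are accurate with probability at least $1-\delta$. We work on this event.

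For $\mathrm Q_*$, we have $R=2\varepsilon\beta\ge B$, so Lemma 4 applies to every $a\in S_0$. Given $j\in S$, take $a$ as in Lemma 3 and let $i\in\Gamma(a)$ be the result of Repair$(a)$. Then

$$d(h_i,h_j)\le(2+\log_2r)\kappa+2\tau\le\varepsilon .$$

For $\mathrm Q_\phi$, let $l\in\Gamma(a)$ and let $z$ be the coordinatewise minimum of $h_a$ and $h_l$. Then $d(h_l,z)\le\kappa+2\tau$. By the choice of $a$,

$$\phi(h_a)\le\phi(h_l)+2\tau\le\phi(z)+\kappa+4\tau\le\phi(z)+\varepsilon .$$

Starting from $h_a$, lower one coordinate at a time by $\varepsilon$ for as long as the vector remains at least $z$. This gives a chain with drop at most $\varepsilon$, so

$$L_\phi\ge\sum_k\Bigl\lfloor\frac{h_{ak}-z_k}\varepsilon\Bigr\rfloor\ge\frac{s(A_a-A_l)}\varepsilon-s .$$

Since $s\le L_\phi$, it follows that $A_a-A_l\le R$, and Lemma 4 applies. The returned design $i$ lies in $\Gamma(a)$, so

$$\phi(h_i)\le\phi(x_a)+\kappa+\tau\le\min_j\phi(h_j)+\kappa+2\tau\le\min_j\phi(h_j)+\varepsilon .$$

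The pilot uses $O(rsK^2\ln^2(4s)\Lambda/\varepsilon^2)$ replications. In both problems, the sets $\Gamma(a)$ passed to Repair have total size $O(rK)$. Also $\Lambda=O(\sigma^2\ln(rs/\delta))$. By Lemma 4, the total is within (4) for a suitable $C$, so the cutoff is not reached on this event. ∎

## B PROOF OF THE LOWER BOUND IN THEOREM 1

All noise in this appendix is Gaussian with variance $\sigma^2$. Fix a valid procedure and a base instance $h$.

For $\mathrm Q_\phi$, let $\hat\imath$ be the returned design. For $\mathrm Q_*$, take $\phi=\max$ and let $\hat\imath$ be the returned design with the least base value $\phi(h_i)$, or design 1 if the returned set is empty. In both cases, $\hat\imath$ is a fixed function of the output. It is $\varepsilon$-optimal with probability at least $1-\delta$ under $h$, and $\varepsilon$-efficient with probability at least $1-\delta$ under every instance. We use only these two facts. Since $L_{\max}\ge s\beta/2$ by Appendix D, it suffices to prove (3) with $M=\min\{r,L_\phi\}$.

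Let $N_{ik}$ be the number of replications of $(i,k)$, and let $\bar N=\sum_{i,k}E_hN_{ik}$. Lemma 1 of Kaufmann, Cappé, and Garivier (2016) states that, for another instance $h'$ and any event $\mathcal E$ determined at stopping,

$$\sum_{i,k}E_h[N_{ik}]\frac{(h_{ik}-h'_{ik})^2}{2\sigma^2}\ge\mathrm{kl}\bigl(P_h(\mathcal E),P_{h'}(\mathcal E)\bigr).$$

Here $\mathrm{kl}$ is the binary relative entropy, which satisfies $\mathrm{kl}(p,p')\ge p\ln(1/p')-\ln2$. So if no design in $X\subseteq S$ is $\varepsilon$-efficient under $h'$, then

$$\sum_{i,k}E_h[N_{ik}]\frac{(h_{ik}-h'_{ik})^2}{2\sigma^2}\ge P_h(\hat\imath\in X)\ln\frac1\delta-\ln2. \tag{10}$$

Note that $\ln2\le\frac14\ln(1/\delta)$.

*Flat configuration.* Let all base means equal $B$. Lowering $h_{ik}$ by $\varepsilon$ makes design $i$ $\varepsilon$-dominate all others. Apply (10) with $X=S\setminus\{i\}$ and sum over $i$ and $k$:

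$$\frac{\bar N\varepsilon^2}{2\sigma^2}\ge s\Bigl((r-1)\ln\frac1\delta-r\ln2\Bigr)\ge\frac{rs}4\ln\frac1\delta. \tag{11}$$

This proves (3) when $M<8s$. From now on let $M\ge8s$ and $q=\lfloor M/8\rfloor\ge M/16$.

*Constructing the chain.* Take a chain of length $L_\phi$ with drop at most $\varepsilon$. Assign to each step a coordinate that falls by at least $\varepsilon$. Now truncate all coordinates from above at $B-3\varepsilon$.

A step remains an $\varepsilon$-domination unless its assigned coordinate started above $B-3\varepsilon$. This happens at most three times per coordinate. The first truncated vector and the endpoints of the surviving steps thus form a chain in $[0,B-3\varepsilon]^s$ of length at least $L_\phi-3s\ge4q$.

Truncation lowers $\phi$ by an amount between $0$ and $3\varepsilon$, so this chain has drop at most $4\varepsilon$. One of its first four blocks of $q$ steps has drop at most $\varepsilon$. Call that block $y^0,\ldots,y^q$.

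*Ladder configuration.* Use (5) with $v=\mathbf 1$, and let all designs be ordinary in the base instance. All means lie in $[0,B]^s$. Each group has at least $g=\lfloor r/(q+1)\rfloor$ members, and $g\ge\max\{4,r/(4q)\}$ because $r\ge8q$. The last group has value $\phi(y^q)+3\varepsilon\ge\phi(y^0)+2\varepsilon$, so it is not $\varepsilon$-optimal.

Form $h'$ by planting one uniformly chosen design in each of the groups $1,\ldots,q$. Let $X$ consist of the unplanted designs in groups $0,\ldots,q-1$. None of them is $\varepsilon$-efficient under $h'$.

Average (10) over the choice of $h'$. Each design is planted with probability at most $1/g$, so the left side averages at most $\bar N\Delta^2/(2\sigma^2g)$. The law of $\hat\imath$ under $h$ does not depend on $h'$, so $P_h(\hat\imath\in X)$ averages at least $(1-\delta)(1-1/g)\ge1/2$. Hence

$$\bar N\ge\frac{\sigma^2g}{2\Delta^2}\ln\frac1\delta\ge\frac{\sigma^2rq}{72\varepsilon^2}\ln\frac1\delta. \tag{12}$$

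Taking the worse of the two instances in (11) and (12) proves (3). ∎

## C PROOFS OF THEOREMS 2 AND 3

**Theorem 2, upper bound.** Let $u=\varepsilon/(16M)$. Take $\lceil2\sigma^2u^{-2}\ln(2rs/\delta)\rceil$ replications of every pair, and let $x_{ik}$ be the sample mean. With probability at least $1-\delta$, all errors are at most $u$. We work on this event.

Allow a step from $i$ to $l$ if $d(x_l,x_i)\le2u$ and $d(x_i,x_l)\ge\varepsilon-2u$. A design from which no step is allowed is $\varepsilon$-efficient. Every walk has at most $2M$ steps:

- If $M=r$, a cycle of length $\ell\le r$ would give $\varepsilon-2u\le2u(\ell-1)$, as in Lemma 1. This is false, so there are no cycles.
- If $M=s\beta$, each step lowers $\sum_kx_{ik}$ by at least $\varepsilon-2us\ge7\varepsilon/8$. These sums lie in an interval of length $s(B+2u)\le7M\varepsilon/4$.

So a maximal walk from $j$ ends at an $\varepsilon$-efficient design $i$ with $d(x_i,x_j)\le4Mu=\varepsilon/4$. For $\mathrm Q_*$, return one such endpoint for each $j$. For $\mathrm Q_{\max}$, start from a design that minimizes $\max_kx_{jk}$. In each case the loss is at most $\varepsilon/4+2u\le\varepsilon$. Outside the event, walks are cut off after $2M$ steps.

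**Theorem 2, lower bound.** If $M<16$, use (11). Otherwise, let a valid static procedure take $n_{ik}$ replications of $(i,k)$, with total $\bar N$, and let the noise be Gaussian with variance $\sigma^2$. Choose $k^*$ with $\sum_in_{ik^*}\le\bar N/s$. At least $r/2$ designs have $n_{ik^*}\le2\bar N/(rs)$.

Form $q=\lfloor M/8\rfloor$ disjoint pairs of these designs. Use them as groups $1,\ldots,q$ of the narrow ladder for $k^*$, and give every other design the mean $B\mathbf 1$. In each pair, an independent fair coin decides which member is planted. The other member is ordinary.

The minimax value is $B-3\varepsilon$. Designs outside pairs $1,\ldots,q-1$ have worst-case value at least $B-\Delta>B-2\varepsilon$. The ordinary members of these $q-1$ pairs are not $\varepsilon$-efficient. In either problem, a correct answer therefore includes a design from these pairs, and every such design that it includes is planted. So the output names a planted design with probability at least $1-\delta$.

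The allocation is fixed, so the coins remain independent given the data. Let $\lambda_t$ be the posterior log-odds of coin $t$. Given that coin, $\lambda_t$ is Gaussian with variance $\nu_t$ and mean $\pm\nu_t/2$. If pair $t$ is $\{i,i'\}$, then

$$\nu_t=\frac{(n_{ik^*}+n_{i'k^*})\Delta^2}{\sigma^2}\le\nu:=\frac{4\bar N\Delta^2}{rs\sigma^2}.$$

Suppose that $\nu\le1/(8\ln(4q))$. Then $P(|\lambda_t|>1)\le2\exp(-1/(8\nu))\le1/(2q)$. With probability at least $1/2$, all $|\lambda_t|$ are at most 1. On that event, any named design is unplanted with posterior probability at least $1/(1+e)>1/4$. The error probability then exceeds $1/8>\delta$, a contradiction. Therefore

$$\bar N>\frac{\sigma^2rsq^2}{288\,\varepsilon^2\ln(4q)},$$

and $M/16\le q\le M$ gives the claim. ∎

**Theorem 3.** For the upper bound, run the procedure of section 3 with joint runs. The pilot needs only $r\lceil\Lambda/\tau^2\rceil$ of them. By convexity, the average of the $s$ noise terms in a run is $\sigma$-sub-Gaussian. So every later measurement, including that of $A_l$, needs $\lceil\Lambda/u_t^2\rceil$ runs. The union bound in Appendix A does not require independence between the pilot measurements. The same proof therefore applies, with the term $s$ removed from Lemma 4 and the cutoff set at the new bound.

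For the lower bound, let the coordinates be independent Gaussians with variance $\sigma^2$. Inequality (10) holds with $N_{ik}$ equal to the number of joint runs of design $i$. If $M<16$, sum the flat-configuration inequalities over $i$ for one fixed $k$. This gives at least $\sigma^2r\ln(1/\delta)/(2\varepsilon^2)$ runs.

If $M\ge16$, repeat the ladder argument of Appendix B with the narrow ladder. Its last group is not $\varepsilon$-optimal, and planting a design changes one coordinate by $\Delta$. So (12) holds with $\bar N$ equal to the expected number of joint runs. ∎

## D BLIND LENGTHS IN TABLE 1

Let $\phi$ be the average of the $j$ largest coordinates. The worst case is $j=1$ and the average case is $j=s$. Starting from $B\mathbf 1$, lower $s-j$ coordinates by $\varepsilon$, $\beta$ times each, and then lower the others once each. This chain has length $(s-j)\beta+j$ and drop $\varepsilon$.

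Conversely, take a chain with drop at most $\varepsilon$, and consider the $j$ largest coordinates of its last vector. In the first vector, their average is at most $\phi(z^0)$. They therefore fall by at most $j\varepsilon$ in total and account for at most $j$ steps. Each other coordinate accounts for at most $\beta$ steps. Hence $L_\phi=(s-j)\beta+j$.

For the best case $\phi(z)=\min_kz_k$, every chain starting at $(\varepsilon,B,\ldots,B)$ has drop at most $\varepsilon$, and one of them has length $(s-1)\beta+1$. Conversely, if the drop is at most $\varepsilon$, the smallest coordinate of the first vector falls by at most $\varepsilon$. It accounts for at most one step, so $L_\phi=(s-1)\beta+1$. ∎
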